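\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sech}{\operatorname{sech}}

\title{Uniqueness and Multiplicity of RS Saddle Points\\ for Ising Perceptron at Every Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the solutions of the replica-symmetric saddle point equations of the Ising perceptron for every real margin $\kappa$ and every density $\alpha>0$. For $\kappa\ge0$, Nakajima showed that there is one solution below an explicit density $\alpha_c(\kappa)$ and none from $\alpha_c(\kappa)$ on. We prove that this statement holds if and only if $\kappa\ge\kappa_*$, for a constant $\kappa_*\in(-2.8,-2.3)$. For $\kappa<\kappa_*$ the solutions form a curve with exactly two folds, so there are three solutions on an interval of densities and never more. Below a second threshold $\kappa_{**}<\kappa_*$, solutions also exist beyond $\alpha_c(\kappa)$. At every margin, there is at most one solution for all densities allowed by the first moment bound. The numerical input to the proof is a table of nine values of the Mills ratio.
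\end{abstract}

\section{Setup and main results}

Let $Z$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$, and put $\overline\Phi=1-\Phi$. For $\kappa\in\R$, $q\in[0,1)$ and $r\ge0$, set
\[
\ell(v):=\frac{\phi(v)}{\Phi(v)},\qquad
P(r):=\E\tanh^2(\sqrt r\,Z),\qquad
B_\kappa(q):=(1-q)\,\E\Big[\ell\Big(\frac{\sqrt q\,Z-\kappa}{\sqrt{1-q}}\Big)^2\Big].
\]
The replica-symmetric (RS) saddle point equations at density $\alpha>0$ are
\begin{equation}\label{eq:system}
q=P(r),\qquad r=\frac{\alpha B_\kappa(q)}{(1-q)^2},\qquad (q,r)\in[0,1)\times[0,\infty).
\end{equation}
Write $\mathcal N(\alpha,\kappa)$ for the number of solutions, and let
\[
C_\kappa:=\E[(\kappa-Z)_+^2],\qquad \alpha_c(\kappa):=\frac{2}{\pi C_\kappa}.
\]
Nakajima \cite[Theorem 1]{Nak} proved that $\mathcal N(\alpha,\kappa)=\mathbf 1\{\alpha<\alpha_c(\kappa)\}$ when $\kappa\ge0$. We determine $\mathcal N$ on the whole parameter space.

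\begin{theorem}\label{thm:main}
There is a constant $\kappa_*\in(-2.8,-2.3)$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] If $\kappa\ge\kappa_*$, then \eqref{eq:system} has exactly one solution for $\alpha<\alpha_c(\kappa)$ and none for $\alpha\ge\alpha_c(\kappa)$.
\item[\textup{(ii)}] If $\kappa<\kappa_*$, there are $\alpha_\pm=\alpha_\pm(\kappa)$ with $0<\alpha_-<\min\{\alpha_+,\alpha_c(\kappa)\}$ such that
\[
\mathcal N(\alpha,\kappa)=\mathbf 1\{\alpha\le\alpha_+\}+\mathbf 1\{\alpha_-<\alpha<\alpha_+\}+\mathbf 1\{\alpha_-\le\alpha<\alpha_c(\kappa)\}.
\]
In particular, there are exactly three solutions for $\alpha_-<\alpha<\min\{\alpha_+,\alpha_c(\kappa)\}$.
\end{itemize}
\end{theorem}

The constant $\kappa_*$ is the maximum of the function $K$ defined in Lemma~\ref{lem:K}. Theorem~\ref{thm:main} gives the exact range of the uniqueness half of Nakajima's theorem. The nonexistence half has a strictly larger range.

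\begin{theorem}\label{thm:second}
There is $\kappa_{**}\in(-\infty,\kappa_*)$ such that, for $\kappa<\kappa_*$, the difference $\alpha_+(\kappa)-\alpha_c(\kappa)$ has the sign of $\kappa_{**}-\kappa$. Consequently, \eqref{eq:system} has a solution for some $\alpha\ge\alpha_c(\kappa)$ if and only if $\kappa\le\kappa_{**}$.
\end{theorem}

\begin{theorem}\label{thm:sat}
Let $\alpha_{\rm ann}(\kappa):=\log2/(-\log\overline\Phi(\kappa))$. For $\kappa<\kappa_*$,
\[
\alpha_-(\kappa)>\frac{\pi^2}{25}\,\alpha_c(\kappa)>\alpha_{\rm ann}(\kappa).
\]
Hence $\mathcal N(\alpha,\kappa)=\mathbf 1\{\alpha<\alpha_c(\kappa)\}$ for every $\kappa\in\R$ and every $\alpha\le\alpha_{\rm ann}(\kappa)$.
\end{theorem}

\section{Motivation and related research}

\subsection{The Ising perceptron and its saddle point system}
The Ising perceptron asks for $\sigma\in\{-1,1\}^N$ with $g\cdot\sigma\ge\kappa\sqrt N$ for each of $\lfloor\alpha N\rfloor$ independent standard Gaussian vectors $g$. The expected number of such $\sigma$ is $2^N\overline\Phi(\kappa)^{\lfloor\alpha N\rfloor}$, so with high probability there is none when $\alpha>\alpha_{\rm ann}(\kappa)$. Below the storage capacity, Krauth and M\'ezard \cite{KM} predicted that the free energy is the value of the RS functional at a stationary point. The system \eqref{eq:system} is the stationarity condition. Theorem~\ref{thm:sat} shows that, at any margin, the prediction never requires a choice among stationary points. The additional solutions in Theorem~\ref{thm:main}(ii) occur only where the model is unsatisfiable.

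\subsection{Free energy and capacity results}
The RS formula was proved at small density by Talagrand \cite{Tal}, and for general activations by Bolthausen, Nakajima, Sun and Xu \cite{BNSX}. At $\kappa=0$, Ding and Sun \cite{DS} and Huang \cite{Hua} proved matching bounds on the capacity under numerical hypotheses, and Shmalo \cite{Shm} has announced a computer-assisted verification of these hypotheses. The preprint \cite{OAI} gives a variational formula for the free energy at positive temperature. For the related Shcherbina--Tirozzi model, Camilli, Contucci and Mingione \cite{CCM} identify the free energy without deciding whether the RS equations have a unique solution. Perceptrons with negative margin have been studied by the replica method in \cite{FPSUZ,BMPZ}.

\subsection{Main result: the number of saddle points}
Uniqueness for \eqref{eq:system} is known at small $\alpha$ \cite{Tal,BNSX}. Ding and Sun \cite{DS} obtained it near the capacity at $\kappa=0$, in a range of $q$, with a numerical step. The closest work is Nakajima's \cite{Nak}, which covers all $\alpha$ when $\kappa\ge0$. We know of no earlier count of the solutions at negative margin beyond small densities.

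From \cite{Nak} we take the reduction to a scalar equation $A=\alpha B_\kappa$, the integral formula for $A$, the formula for $B_\kappa'$, and the use of truncated Gaussian moments. The proof there shows that $A$ increases and $B_\kappa$ decreases. For sufficiently negative $\kappa$ the second property fails, and we compare the first three derivatives of $A$ and $B_\kappa$ instead. The other tools are classical: Bondesson's theorem on generalized gamma convolutions \cite{Bon}, the representation of Pick functions \cite{SSV}, a sign-change argument from total positivity \cite{Kar}, the Brascamp--Lieb inequality \cite{BL}, and the error bound for the trapezoidal rule in a strip \cite{TW}.

\subsection{The numerical part of the proof}
Four steps end in short finite sums built from Table~\ref{tab}. Discretization errors and infinite tails are bounded analytically. The sums were evaluated by hand and can be checked with a calculator. An informal calculation, which is not used below, suggests $\kappa_*\approx-2.67$.

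\section{Auxiliary results for Theorem~\ref{thm:main}}

\subsection{Roadmap of the proof}
The map $P$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$. Define
\[
A(q):=(1-q)^2P^{-1}(q),\qquad \Lambda_\kappa(q):=\frac{A(q)}{B_\kappa(q)}.
\]
Solutions of \eqref{eq:system} correspond bijectively to the roots $q\in(0,1)$ of $\Lambda_\kappa(q)=\alpha$. We first show that $\Lambda_\kappa'(q)$ has the sign of $\kappa-K(q)$ for a function $K$. Theorem~\ref{thm:main} then reduces to the unimodality of $K$, which is proved in Section~\ref{sec:K}.

Throughout, we use the variables
\[
\eps:=1-q,\qquad \tau:=-\log\eps,\qquad \lambda:=\frac{1-q}{q},\qquad \theta:=-\kappa\sqrt{\lambda(1+\lambda)}.
\]
A dot denotes $\partial_\tau$ at fixed $\kappa$. Thus $\dot\lambda=-\lambda(1+\lambda)$ and $\dot\theta=-(\lambda+\frac12)\theta$.

\subsection{The function $A$}
We use two published results.
\begin{itemize}
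\item[(F1)] \cite[Chapters 3 and 5]{Bon}. Suppose a law on $(0,\infty)$ is a weak limit of laws with densities $Cx^{\gamma-1}\prod_{k\le n}(1+c_kx)^{-\gamma_k}$, all parameters being positive. Then it is a generalized gamma convolution: its Laplace transform $\mathcal L$ satisfies $-\mathcal L'(t)/\mathcal L(t)=c+\int(t+x)^{-1}U(dx)$ for some $c\ge0$ and some positive measure $U$ on $(0,\infty)$.
\item[(F2)] \cite[Theorems 6.2 and 6.10]{SSV}. Suppose $f$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and maps the upper half-plane into itself. Then $f'(t)/f(t)=\int_0^\infty\chi(x)(t+x)^{-2}dx$ for some measurable $\chi$ with values in $[0,1]$.
\end{itemize}

\begin{lemma}\label{lem:A}
The function $A$ increases from $0$ to $2/\pi$. Put $a:=\dot A/A>0$, $m:=a/(a+2)$ and $\beta:=2+\ddot A/\dot A$. Then
\[
\eps^2\le m\le1.292\,\eps^2,\qquad 0\le\beta\le\frac{a+2}{8},\qquad -\dot\beta\le(a+2)(0.0963+0.1482\,a).
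\]
In particular,
\begin{equation}\label{eq:a0}
a\ge\frac{2\lambda^2}{1+2\lambda}>\lambda-\frac12.
\end{equation}
\end{lemma}

\begin{proof}
Let $t=1/P^{-1}(q)$ and $D=t\partial_t$. A change of variables in $\eps=\E\sech^2(Z/\sqrt t)$ gives
\[
A=\frac{I(t)^2}{2\pi},\qquad \eps^2=tA,\qquad I(t):=\int_\R\sech^2(u)\,e^{-tu^2/2}\,du.
\]
Since $I$ decreases from $2$ to $0$, the first assertion follows. Let $[\,\cdot\,]$ denote the mean for the density $\sech^2(u)e^{-tu^2/2}/I(t)$. Put $\tilde m=-D\log A=t[u^2]$. Integration by parts gives $1-\tilde m=2[u\tanh u]>0$, and $D\tau=-(1-\tilde m)/2$. Hence $a=2\tilde m/(1-\tilde m)$, so that $\tilde m=m$ and
\[
\partial_\tau=-(a+2)D,\qquad \frac at=\frac{[u^2]}{[u\tanh u]}\ge1,\qquad \lim_{t\downarrow0}\frac at=\frac{\pi^2/12}{1/2}=\frac{\pi^2}{6}.
\]

The function $I/2$ is the Laplace transform of the density proportional to
\[
x^{-1/2}\sech^2\sqrt{2x}=x^{-1/2}\prod_{k\ge1}\Big(1+\frac{8x}{(2k-1)^2\pi^2}\Big)^{-2}.
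\]
By (F1), $m=-2tI'/I$ extends holomorphically to the cut plane and preserves the upper half-plane. As $0<m<1$ on $(0,\infty)$, we can apply (F2) to $a=2m/(1-m)$. With $\xi=t/(t+x)$ and $\nu(dx)=(1-\chi(x))\,dx/x$, this gives
\[
\eta:=1-D\log a=\int\xi(1-\xi)\,\nu(dx),\qquad
\nu(0,\infty)=\int_0^\infty\eta\,\frac{dt}t\le\log\frac{\pi^2}6<\frac12.
\]
Thus $0\le\eta\le1/8$. From $\dot a=-a(a+2)(1-\eta)$ we get $\beta=\eta(a+2)$, which proves the bounds on $\beta$. We also get $\partial_\tau\log(m/\eps^2)=2\eta\ge0$. The ratio $m/\eps^2=[u^2]/A$ tends to $1$ as $q\downarrow0$ and to $\pi^3/24<1.292$ as $q\uparrow1$. This proves the bounds on $m$, and hence \eqref{eq:a0}. Finally, $D\xi=\xi(1-\xi)$, so
\[
\frac{-\dot\beta}{a+2}=(a+2)D\eta+a\eta(1-\eta)
\le\int 2\xi(1-\xi)\big[1-2\xi+a(1-\xi)\big]\,d\nu\le\frac1{6\sqrt3}+\frac{4a}{27}.\qedhere
\]
\end{proof}

\subsection{Preliminaries on $\ell$ and truncated Gaussians}
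Let $Y_v$ have density $\ell(v)e^{vx-x^2/2}$ on $x>0$, and let $\mu_j(v)=\E Y_v^j$. Since $\ell'=-\ell(v+\ell)$, the mean and variance of $Y_v$ are
\[
d:=v+\ell>0,\qquad V:=d'=1-\ell d\in(0,1).
\]
Given $Y_v>x$, the excess $Y_v-x$ has the law of $Y_{v-x}$. Hence $\E(Y_v-x)_+<d(v)\,\mathbb P(Y_v>x)$ for $x>0$. Integrating against $x^{j-1}$ gives $\mu_{j+1}<(j+1)d\mu_j$, and so
\begin{equation}\label{eq:moments}
\mu_j\le j!\,d^j,\qquad V<d^2,\qquad V'=\frac{(1-V)(d^2-V)}{d}>0.
\end{equation}
The last inequality is due to Sampford \cite{Sam}. Both $d$ and $V$ tend to $0$ at $-\infty$, and $V\to1$ at $+\infty$.

Put $h:=\ell^2$, so that $(\log h)'=-2d$. Let $Lf:=\frac12(f''+vf')$, and define $\psi$ and $\omega$ by
\[
(L-1)h=h\psi,\qquad (L+1)(h\psi)=h\omega.
\]
Differentiation gives
\begin{align}
\psi&=3\ell^2+4v\ell+v^2-2=d^2-2V,\label{eq:psi}\\
\omega&=30\ell^4+72v\ell^3+(57v^2-21)\ell^2+(16v^3-24v)\ell+v^4-5v^2+1.\label{eq:omega}
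\end{align}
The function $g$ of \cite{Nak} is $g(u)=(h\psi)(-u)$. The next lemma is proved in Appendix~\ref{app:point}.

\begin{lemma}\label{lem:point}
\begin{itemize}
\item[\textup{(a)}] $\psi'>0$ wherever $\psi>0$. Moreover, $V/d^2\to1$ as $v\to-\infty$.
\item[\textup{(b)}] For $v\le-1$: $V<\frac15$, $d^2\le\frac75V$, $-V\le\psi\le-\frac35V$ and $-2V\le\omega\le\psi$.
\item[\textup{(c)}] For $v\ge\frac72$: $v^2-2\le\psi\le v^2$ and $\frac12v^4\le\omega\le v^4$.
\item[\textup{(d)}] On $\R$: $\omega\ge\psi^2-\psi-5$.
\item[\textup{(e)}] On $\R$: $\psi\le\frac54d^2-\frac32d+\frac38$.
\end{itemize}
\end{lemma}

\subsection{The function $B_\kappa$: derivatives and endpoint values}
The variable $X=(\sqrt q\,Z-\kappa)/\sqrt\eps$ has density proportional to
\[
G(v):=e^{\theta v-\lambda v^2/2},
\]
and $B_\kappa=\eps\,\E h(X)$. Write $\av f:=\int fhG/\int hG$. The mean of $X$ is $-\kappa e^{\tau/2}$ and its variance is $e^\tau-1$. Gaussian integration by parts therefore gives $\partial_\tau\E f(X)=\E Lf(X)$ for smooth $f$ whose derivatives have polynomial growth. Consequently
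\begin{equation}\label{eq:Bder}
\dot B_\kappa=B_\kappa\av\psi,\qquad \ddot B_\kappa+2\dot B_\kappa=B_\kappa\av\omega,\qquad
\Delta:=\partial_\tau\log\Lambda_\kappa=a-\av\psi.
\end{equation}
Since $0<\ell(v)-(-v)_+<1$, we have $\sqrt\eps\,\ell(X)\to(\kappa-Z)_+$ in $L^2$ as $q\uparrow1$. Thus $B_\kappa(q)\to C_\kappa$, and
\begin{equation}\label{eq:ends}
\Lambda_\kappa(0)=0,\qquad \lim_{q\uparrow1}\Lambda_\kappa(q)=\alpha_c(\kappa).
\end{equation}

\subsection{Reduction of Theorem~\ref{thm:main} to unimodality of $K$}
We use the following sign-change principle. Let $f$ be continuous, of polynomial growth, negative to the left of a point $u$ and positive to its right. For fixed $\lambda>0$,
\begin{equation}\label{eq:sign}
\theta\mapsto e^{-\theta u}\int fG\quad\text{has positive derivative and runs from $-\infty$ to $+\infty$.}
\end{equation}
Indeed, the derivative is the integral of $f(v)(v-u)e^{-\theta u}G(v)\ge0$, and the limits follow by monotone convergence on each side of $u$.

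\begin{lemma}\label{lem:K}
For each $q\in(0,1)$ there is a unique $K(q)\in\R$ such that $\Lambda_\kappa'(q)$ has the sign of $\kappa-K(q)$. The function $K$ is smooth, $\partial_\kappa\Delta>0$ at $\kappa=K(q)$, and $K(q)\to-\infty$ as $q\downarrow0$ and as $q\uparrow1$.
\end{lemma}

\begin{proof}
We have $\psi(0)<0$ and $\psi(+\infty)=\infty$. By Lemma~\ref{lem:point}(a), \eqref{eq:sign} applies to $f=h(\psi-a)$. This gives $K(q)$ and the sign of $\partial_\kappa\Delta$. Smoothness follows from the implicit function theorem.

Now fix $\kappa$. As $q\downarrow0$, we have $a\to\infty$ by \eqref{eq:a0}, while $\av\psi\to\psi(-\kappa)$. The function $h\psi=(1-V)^2(1-2V/d^2)$ is bounded, with limits $-1$ at $-\infty$ and $0$ at $+\infty$. Hence $\E[(h\psi)(X)]\to-\Phi(\kappa)<0$ as $q\uparrow1$. In both limits $\Delta>0$ eventually, that is, $K(q)<\kappa$.
\end{proof}

\begin{theorem}[Unimodality of $K$]\label{thm:K}
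The function $K$ has exactly one critical point $q_*$, which is its maximum. Moreover, $q_*>2/5$ and $-2.8<K(q_*)<-2.3$.
\end{theorem}

\section{Unimodality of $K$}\label{sec:K}

We show that every critical point of $K$ is a strict local maximum.

\subsection{Derivative formula at a critical point}
Let $q$ be a critical point of $K$, and set $\kappa=K(q)$. Differentiating $\Delta(\tau,K)=0$ shows that at this point
\[
\Delta=\dot\Delta=0,\qquad \ddot K=-\ddot\Delta/\partial_\kappa\Delta.
\]
So we must prove $\ddot\Delta>0$. The equations $\Delta=\dot\Delta=0$ say that $\dot A/A=\dot B_\kappa/B_\kappa$ and $\ddot A/A=\ddot B_\kappa/B_\kappa$. By \eqref{eq:Bder}, they read
\begin{equation}\label{eq:crit}
\av\psi=a,\qquad \av\omega=\beta a.
\end{equation}
They also give $\ddot\Delta=\dddot A/A-\dddot B_\kappa/B_\kappa$. Put
\[
w:=v-\tfrac32,\qquad b:=(\lambda+\tfrac12)\theta-\tfrac32\lambda(1+\lambda).
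\]
Then $-\partial_\tau\log G=bw-\frac12\lambda(1+\lambda)w^2$ up to a term independent of $v$. Differentiate the identity $\ddot A=(\beta-2)\dot A$. Differentiate also $\ddot B_\kappa+(2-\beta)\dot B_\kappa=B_\kappa\av{\omega-\beta\psi}$, this time with $\beta$ frozen at its value at $q$. Since $\av{\omega-\beta\psi}=0$ there, subtraction yields
\begin{equation}\label{eq:third}
\ddot\Delta=\Big\langle(\omega-\beta\psi)\Big(bw-\frac{\lambda(1+\lambda)}2w^2\Big)\Big\rangle+\dot\beta\av\psi.
\end{equation}

\subsection{Reduction of the integrals to sums}
Let $v_j:=(j+3)/2$ for $j\in\mathbb Z$. A subscript $j$ on $h,\psi,\omega,V,G$ or $f$ denotes the value at $v_j$, and $p_j:=h_jG_j$. Table~\ref{tab} is computed from \eqref{eq:psi} and \eqref{eq:omega}. From $d>v$ and the definition of $G$,
\begin{equation}\label{eq:ratios}
\frac{h_{j+1}}{h_j}\le e^{-v_j-1/4},\qquad \frac{G_{j+1}}{G_j}=\exp\frac{\theta-\lambda(v_j+1/4)}2.
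\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{rrllrr}
$j$&$v_j$&$\ell(v_j)$&$h_j$&$\psi_j$&$\omega_j$\\\hline
$-5$&$-1.0$&1.5251353&2.3260&$-0.1224$&$-0.1696$\\
$-4$&$-0.5$&1.1410778&1.3021&$-0.1260$&$-0.1919$\\
$-3$&$0.0$&0.7978846&0.63662&$-0.0901$&$-0.2105$\\
$-2$&$0.5$&0.5091604&0.25924&$0.0461$&$-0.2609$\\
$-1$&$1.0$&0.2876000&0.082714&$0.3985$&$-0.4051$\\
$0$&$1.5$&0.1387898&0.019263&$1.1405$&$-0.3235$\\
$1$&$2.0$&0.0552479&0.0030523&$2.4511$&$2.0762$\\
$2$&$2.5$&0.0176378&0.00031109&$4.4273$&$12.2690$\\
$3$&$3.0$&0.0044378&0.000019694&$7.0533$&$38.6073$
\end{tabular}
\caption{Values on the grid, rounded to the digits shown.}\label{tab}
\end{table}

The following error bound is proved in Appendix~\ref{app:quad}.

\begin{lemma}\label{lem:quad}
Let $0<\lambda\le\frac32$, $\theta\in\R$, and $f=c_0+c_1\psi+c_2\omega$ with $|c_i|\le1$. Then
\[
\Big|2\int fhG-\sum_jf_jp_j\Big|\le\sum_je_jp_j,\qquad
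e_j:=\begin{cases}0.003,&j\le3,\\ 3\cdot10^{-5}v_j^4,&j\ge4.\end{cases}
\]
For $\lambda\le\frac{15}4$ the same holds with $10e_j$. If $\lambda\le\frac32$ and $c_0=0$, one may take $e_j=0.001V_j$ for $j\le-5$. With this last choice, and for $s,\beta\in[0,1]$, the bound holds for
\begin{equation}\label{eq:f}
f=(\omega-\beta\psi)\big(w-\tfrac s2w^2\big)-\tfrac38\psi
\end{equation}
after multiplying $e_j$ by $W_j:=u_j(1+su_j/2)$, where $u_j:=\sqrt{(|j|+1)^2/4+2}$.
\end{lemma}

\subsection{Location of the critical points}
In this subsection $(\lambda,\theta)$ satisfies \eqref{eq:crit}. Put $d_1=\av d$ and $d_2=\av{d^2}$, so that $d_2=a+2\av V$. Integration by parts gives $\av{f'}=\av{f\,(2d+\lambda v-\theta)}$. Taking $f=1$ and $f=d$, and using $vd=d^2+V-1$, we obtain
\begin{equation}\label{eq:stein}
\theta=2d_1+\lambda\av v,\qquad
\theta d_1=\tfrac32(1+\lambda)d_2-\lambda+\tfrac12(1-\lambda)a.
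\end{equation}

\begin{lemma}\label{lem:large}
If $\lambda\ge\frac56$, then $\theta>\Theta:=\dfrac{5\lambda(1+\lambda)}{1+2\lambda}$. Equivalently, $b>\lambda(1+\lambda)$.
\end{lemma}

\begin{proof}
Let $n=1+2\lambda$, so that $\Theta=\frac54(n-1/n)$. Suppose that $\theta\le\Theta$. Lemma~\ref{lem:point}(e) gives
\begin{equation}\label{eq:d2}
d_2\ge\tfrac45a+\tfrac65d_1-\tfrac3{10}.
\end{equation}
Insert this in \eqref{eq:stein}, and then use $a\ge(n-1)^2/(2n)$ from \eqref{eq:a0}. We get $Q_0\le Q_1d_1$, where
\[
Q_0:=\frac{7n^2}{40}-\frac{2n}5-\frac9{10}+\frac{27}{40n},\qquad
Q_1:=\Theta-\frac95(1+\lambda)=\frac{(7n-25)(n+1)}{20n}.
\]

Suppose first that $n\le25/7$, so that $Q_1\le0$. Since $-(\log hG)''=2V+\lambda$, the Brascamp--Lieb variance inequality \cite{BL} gives
\[
d_2-d_1^2\le\Big\langle\frac{V^2}{2V+\lambda}\Big\rangle\le\frac{\av V}{2+\lambda}\le\frac3{17}(d_2-a).
\]
Together with \eqref{eq:d2} and $a\ge25/48$, this yields $17d_1^2\ge16.8\,d_1+3.19$. Hence $d_1>8/7$. Using $1/n\ge(6-n)/9$,
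\[
Q_0-Q_1d_1\ge Q_0-\tfrac87Q_1=\frac{7n^2}{40}-\frac{4n}5+\frac9{70}+\frac{589}{280n}\ge0.175n^2-1.0338n+1.5309.
\]
The last quadratic has negative discriminant, a contradiction.

Suppose now that $n>25/7$. Since $0<a\le d_2$, \eqref{eq:stein} gives $\theta\ge(1+n/2)d_1-\lambda/d_1$. If $d_1\ge n/2$, then
\[
\theta-\Theta\ge\frac{n^2}4-\frac{3n}4-1+\frac9{4n}>0,
\]
because this expression is positive at $25/7$ and increasing from there on. So $d_1<n/2$, and
\[
Q_0-Q_1d_1\ge Q_0-\frac n2Q_1=\frac{2n^2-11n+27}{40n}>0,
\]
again a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
If $\lambda\le\frac56$, then $\theta>1.62+\frac32\lambda$ and $b>0.81+0.87\lambda>\lambda(1+\lambda)$.
\end{lemma}

\begin{proof}
It suffices to prove the bound on $\theta$. Suppose it fails. We have $G_j=G_0x^je^{-\lambda j^2/8}$ with $x=e^{(\theta-3\lambda/2)/2}<9/4$. Apply Lemma~\ref{lem:quad} to $\omega$. By Table~\ref{tab} and Lemma~\ref{lem:point}, $\omega_j+e_j$ is negative for $j\le0$ and positive for $j\ge1$. Hence
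\[
\frac{2000}{G_0}\int\omega hG\le\sum_jt_je^{-\lambda j^2/8},\qquad t_j:=1000\,(\omega_j+e_j)h_j(9/4)^j.
\]
The table gives
\[
t_0<-6.1,\quad t_1+t_{-1}<-0.4,\quad t_2+t_{-2}<6.2,\quad t_3+t_{-3}<-2.9,\quad t_{-4}<-9.5.
\]
By Lemma~\ref{lem:point}(c) and \eqref{eq:ratios}, $\sum_{j\ge4}t_j<3\sum_{k\ge0}10^{-k}<3.4$. Thus every symmetric partial sum $\sum_{|j|\le k}t_j$ is negative. Since $e^{-\lambda k^2/8}$ decreases in $k$, summation by parts gives $\av\omega<0$. This contradicts $\av\omega=\beta a\ge0$.
\end{proof}

\begin{lemma}\label{lem:lambda}
We have $\lambda<\frac32$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:point}(d), Jensen's inequality and Lemma~\ref{lem:A} give
\[
a^2-a-5\le\av\omega=\beta a\le a(a+2)/8.
\]
So $a<13/4$, and $\lambda<15/4$ by \eqref{eq:a0}. Suppose that $\lambda\ge3/2$. Then $a\ge9/8$, and $a(a+2)/8\le0.8a-0.46$ on $[9/8,13/4]$. Hence $\av f\le0$ for $f=\omega-0.8\psi+0.46$.

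By Table~\ref{tab} and Lemma~\ref{lem:point}(b),(c), the numbers $f_j-10e_j$ are positive for $j\le-2$ and for $j\ge4$. For $j=-1,0,1,2,3$ they are at least
\[
-0.294,\quad-0.806,\quad0.545,\quad9.15,\quad33.3.
\]
Lemma~\ref{lem:large} gives $\theta\ge\frac52\lambda+\frac{15}{16}$. By \eqref{eq:ratios} and $\frac32\le\lambda\le\frac{15}4$,
\[
G_0/G_{-1}\ge4,\qquad G_1/G_0\ge2.8,\qquad G_2/G_1\ge1.9,\qquad G_3/G_2\ge1.
\]
Lemma~\ref{lem:quad} now yields
\[
\frac{2000}{G_0}\int fhG\ge-6.08-15.53+4.65+15.1+3.48>0,
\]
a contradiction.
\end{proof}

\subsection{The main inequality}
In the next lemma $\theta$, $s$ and $\beta$ are free parameters.

\begin{lemma}\label{lem:key}
Let $0<\lambda\le\frac32$, $\theta\le2\sqrt2+\frac{13}4\lambda$, $s\in[0,1]$ and $\beta\in[0,0.47]$. Then $\av f>0$ for the function $f$ in \eqref{eq:f}.
\end{lemma}

\begin{proof}
As $f$ is affine in each of $s$ and $\beta$, we may assume that $s\in\{0,1\}$ and $\beta\in\{0,0.47\}$. By Lemma~\ref{lem:quad}, it suffices to show that $\sum_j\tilde f_jp_j>0$, where
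\[
\tilde f_j:=(\omega_j-\beta\psi_j)\,\frac j2\Big(1-\frac{sj}4\Big)-\frac38\psi_j-e_jW_j.
\]

Let $j\le-4$. Then $u_j\le\frac34|j|$, so $W_j\le\frac94\cdot\frac{|j|}2(1+\frac{s|j|}4)$. Lemma~\ref{lem:point}(b) and the table give $\psi_j<0$ and $\omega_j-\beta\psi_j<-\frac94e_j$. Hence $\tilde f_j>0$.

Let $j\ge4$. By Lemma~\ref{lem:point}(c),
\[
\tilde f_j\ge-\tfrac18j(j-4)v_j^4-\tfrac38v_j^2-e_jW_j.
\]
Thus $\tilde f_4\ge-4.7$, and $\tilde f_j\ge-167\cdot4^{j-5}$ for $j\ge5$. By \eqref{eq:ratios} and the bound on $\theta$, we have $p_{j+1}/p_j\le e^{\sqrt2-v_j-1/4}$ for $j\ge3$. So $p_4\le0.16\,p_3$, $p_5\le0.0156\,p_3$, and $p_{j+1}\le0.06\,p_j$ for $j\ge5$. Summing, $\sum_{j\ge4}\tilde f_jp_j\ge-4.2\,p_3$.

For the remaining terms, $e_jW_j\le0.01$ when $|j|\le1$, and $e_jW_j\le0.02$ when $|j|\in\{2,3\}$. Table~\ref{tab} gives the following lower bounds for $\tilde f_j$. In the last column we have subtracted $4.2$ to absorb the tail.
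\[
\begin{array}{l|rrrrrrr}
j&-3&-2&-1&0&1&2&3\\\hline
s=1,\ \beta=0&0.56&0.35&0.09&-0.44&-0.16&4.45&7.6\\
s=1,\ \beta=0.47&0.45&0.38&0.21&-0.44&-0.59&3.41&6.3\\
s=0,\ \text{both }\beta&0.26&0.22&0.04&-0.44&-0.47&8.5&46
\end{array}
\]
Write $G_j=G_0\rho^je^{-\lambda j(j-1)/8}$ with $\rho=G_1/G_0$. The negative entries occur only at $j=0,1$, where $j(j-1)=0$. We may therefore replace $e^{-\lambda/4}$ by its lower bound $0.687$. Multiplying each entry by $1000\,h_j\,0.687^{j(j-1)/2}$ and rounding down, we obtain
\[
\frac{1000}{G_0}\sum_j\tilde f_jp_j\ge S(\rho):=\sum_{j=-3}^3c_j\rho^j,
\]
with the coefficients below. The last three columns evaluate $S$ at one point $\rho_0$, to one decimal.
\[
\begin{array}{rrrrrrr|ccc}
c_{-3}&c_{-2}&c_{-1}&c_0&c_1&c_2&c_3&\rho_0&S(\rho_0)&\rho_0S'(\rho_0)\\\hline
37.4&29.4&5.1&-8.48&-0.49&0.950&0.048&2.8&5.9&2.3\\
30.1&31.9&11.9&-8.48&-1.81&0.728&0.040&3.2&2.2&0.3\\
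17.4&18.4&2.2&-8.48&-1.44&1.810&0.290&2.0&6.1&1.7
\end{array}
\]
In each row $S$ is convex on $(0,\infty)$ and $0<\rho_0S'(\rho_0)<S(\rho_0)$. The tangent line at $\rho_0$ is thus positive on $(0,\infty)$, and so is $S$.
\end{proof}

\subsection{Completion of the proof: unimodality of $K$}
We need some elementary consequences of Lemma~\ref{lem:A}, checked in Appendix~\ref{app:elem}.

\begin{lemma}\label{lem:elem}
If $\lambda\le\frac32$, then $a\le1.2\lambda$, $\beta\le0.47$, and
\[
-\dot\beta\le\frac38\cdot\begin{cases}0.81+0.87\lambda,&\lambda\le5/6,\\ \lambda(1+\lambda),&\lambda\ge5/6.\end{cases}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Let $q$ be a critical point of $K$. By Lemma~\ref{lem:lambda}, $\lambda<3/2$, which means $q>2/5$. Lemmas~\ref{lem:large}, \ref{lem:small} and \ref{lem:elem} show that
\[
s:=\lambda(1+\lambda)/b\in(0,1),\qquad -\dot\beta\le\tfrac38b,\qquad 0\le\beta\le0.47.
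\]
By \eqref{eq:stein}, $v<d$ and $d_1^2\le d_2\le a+2$,
\[
\theta\le(2+\lambda)\sqrt{a+2}\le\sqrt2\,(2+\lambda)(1+0.3\lambda)\le2\sqrt2+2.9\lambda.
\]
Since $\av\psi=a>0$, formula \eqref{eq:third} and Lemma~\ref{lem:key} give $\ddot\Delta\ge b\av f>0$. Hence every critical point of $K$ is a strict local maximum. Between two of them there would be a local minimum, so there is at most one. By Lemma~\ref{lem:K}, $K$ attains its maximum. This proves the first assertion.

At $q_*$ we have $\theta>0$ and $K(q_*)=-\theta/\sqrt{\lambda(1+\lambda)}$. If $\lambda\ge5/6$, Lemma~\ref{lem:large} gives $K(q_*)^2>\frac{25}4\big(1-(1+2\lambda)^{-2}\big)>5.37$. If $\lambda\le5/6$, we use Lemma~\ref{lem:small} and $(1.62+1.5\lambda)^2>5.29\,\lambda(1+\lambda)$. In both cases $K(q_*)<-2.3$.

For the lower bound, take $q=16/25$ and $\kappa=-2.8$. Then $\lambda=9/16$, $\theta=21/8$, and $a<0.403$ by Lemma~\ref{lem:A}. The values of $p_{-5},\dots,p_3$ are
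\[
0.1272,\ \ 0.3266,\ \ 0.6366,\ \ 0.8978,\ \ 0.8619,\ \ 0.5247,\ \ 0.1888,\ \ 0.03798,\ \ 0.00412.
\]
Apply Lemma~\ref{lem:quad} to $\psi-0.403$. We find $\sum_{j=-4}^3(\psi_j-0.406)p_j>0.132$, and the terms with $j\ge4$ are positive. The sequence $p_j$ is log-concave, so $\sum_{j\le-5}p_j\le p_{-5}/(1-p_{-5}/p_{-4})<0.209$. By Lemma~\ref{lem:point}(b), the terms with $j\le-5$ contribute more than $-0.606\cdot0.209>-0.127$. Thus $\av\psi>a$, and $K(16/25)>-2.8$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main}, \ref{thm:second}, \ref{thm:sat}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\kappa_*=K(q_*)$. If $\kappa\ge\kappa_*$, then $\Lambda_\kappa'>0$ except possibly at $q_*$, by Lemma~\ref{lem:K} and Theorem~\ref{thm:K}. By \eqref{eq:ends}, $\Lambda_\kappa$ is a bijection from $(0,1)$ onto $(0,\alpha_c(\kappa))$. This proves (i).

If $\kappa<\kappa_*$, the equation $K(q)=\kappa$ has exactly two roots $q_1<q_*<q_2$. Put $\alpha_+=\Lambda_\kappa(q_1)$ and $\alpha_-=\Lambda_\kappa(q_2)$. Then $\Lambda_\kappa$ increases strictly from $0$ to $\alpha_+$ on $(0,q_1]$, decreases strictly to $\alpha_-$ on $(q_1,q_2)$, and increases strictly to $\alpha_c(\kappa)$ on $[q_2,1)$. The three intervals give the three indicators in (ii).
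\end{proof}

The other two theorems rest on a comparison of $h$ with
\[
\Gamma(v):=\E[(-v-Z)_+^2]=(1+v^2)\overline\Phi(v)-v\phi(v).
\]
Writing a standard normal variable as $\sqrt q\,Z+\sqrt\eps\,Z'$, with $Z'$ an independent copy of $Z$, shows that $C_\kappa=\eps\,\E\Gamma(X)$ for every $q$.

\begin{lemma}\label{lem:Gamma}
The ratio $h/\Gamma$ increases strictly from $1$ to $4/\pi$ on $(-\infty,0]$, and decreases strictly to $0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\mathcal W=e^{v^2/2}(h'\Gamma-h\Gamma')$. Since $L\Gamma=\Gamma$, we have $\mathcal W'=2e^{v^2/2}\Gamma h\psi$. By Lemma~\ref{lem:point}(a), the set $\{\psi>0\}$ is a half-line $(u,\infty)$ with $u>0$, and the zeros of the analytic function $\psi$ are isolated. So $\mathcal W$ decreases strictly up to $u$, and then increases strictly to its limit $0$. The values $h(0)=2/\pi$, $h'(0)=-4\phi(0)h(0)$, $\Gamma(0)=1/2$ and $\Gamma'(0)=-2\phi(0)$ give $\mathcal W(0)=0$. Hence $\mathcal W$ has the sign of $-v$. Finally, $h\sim\Gamma\sim v^2$ at $-\infty$, while $h\sim\phi^2$ and $\Gamma\sim2\phi/v^3$ at $+\infty$.
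\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Fix $q\in(0,1)$ and let $\gamma=\frac\pi2A(q)\in(0,1)$. The difference $\Lambda_\kappa(q)-\alpha_c(\kappa)$ has the sign of $\E[(\gamma\Gamma-h)(X)]$. By Lemma~\ref{lem:Gamma}, \eqref{eq:sign} applies to $\gamma\Gamma-h$. So this difference has the sign of $K_1(q)-\kappa$ for some $K_1(q)\in\R$.

For $\kappa\le\kappa_*$, let $J(\kappa)=\max_{0\le q\le q_*}\Lambda_\kappa(q)-\alpha_c(\kappa)$. This function is continuous, equals $\alpha_+-\alpha_c$ for $\kappa<\kappa_*$, and is negative at $\kappa_*$. By the previous paragraph, $J$ is positive for sufficiently negative $\kappa$, and $J(\kappa)\ge0$ implies $J(\kappa')>0$ for all $\kappa'<\kappa$. Thus $J$ has a single zero $\kappa_{**}<\kappa_*$, where it changes sign. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
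Lemma~\ref{lem:Gamma} gives $B_\kappa\le\frac4\pi C_\kappa$. From $\sech^2x\ge e^{-x^2}$ we get $\eps\ge(1+2r)^{-1/2}$ for $r=P^{-1}(q)$, and so $A=r\eps^2\ge(1-\eps^2)/2$. Since $q_2>q_*>2/5$,
\[
\alpha_-=\Lambda_\kappa(q_2)>\frac8{25}\cdot\frac{\pi}{4C_\kappa}=\frac{\pi^2}{25}\,\alpha_c(\kappa)>\frac1{4C_\kappa}.
\]
Next, $V(-2)>0$ means $d(-2)(d(-2)+2)<1$, so $d(-2)<\sqrt2-1$. As $\kappa<-2$, \eqref{eq:moments} gives $C_\kappa/\Phi(\kappa)=\mu_2(\kappa)\le2d(-2)^2<0.35$. Therefore
\[
\alpha_{\rm ann}(\kappa)\le\frac{\log2}{\Phi(\kappa)}<\frac{0.35\log2}{C_\kappa}<\frac1{4C_\kappa}.
\]
The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:point}}\label{app:point}
Put $z=d^2$ and $y=(z-V)/V^2>0$, and regard them as functions of $V\in(0,1)$. By \eqref{eq:moments}, $\partial_Vz=2(V+1/y)/(1-V)$. For $c>0$, the function $U_c=z-V-cV^2=V^2(y-c)$ vanishes at $V=0^+$ and satisfies
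\[
(1-V)\,\partial_VU_c=2\Big(\frac1y-\frac1c\Big)+\delta_c(V),\qquad \delta_c(V):=\frac2c-1+(3-2c)V+2cV^2.
\]
If $\delta_c\le0$ on an interval starting at $0$, then on that interval $U_c$ decreases wherever it is positive, so $U_c\le0$. Likewise, $\delta_c\ge0$ forces $U_c\ge0$. Taking $c=1.9$, $2$ and $3$ gives
\begin{equation}\label{eq:y}
y\ge1.9\ \text{ always},\qquad y\le2\ \text{ if }V\le\tfrac14,\qquad y\le3\ \text{ if }V\le\tfrac12.
\end{equation}
Substituting $\ell=(1-V)/d$ and $v=d-\ell$ in \eqref{eq:omega} gives
\begin{equation}\label{eq:omegazV}
\omega=\psi^2+\psi-2V(\psi+2)-V^2+(1-V)(z-V)\Big(6+\frac{2(1-V)}z\Big).
\end{equation}

(a) We have $\psi=V(Vy-1)$ and $\psi'=2V^2\big(1-(1-2V)y\big)/d$. The derivative is positive if $V\ge1/2$. If $V<1/2$ and $\psi>0$, then $y\le3$ forces $V>1/3$, and again $\psi'>0$. Also $V/z=1/(1+Vy)\to1$ as $V\to0$.

(b) Here $V\le V(-1)=0.199\ldots$, and $1.9\le y\le2$ by \eqref{eq:y}. This gives the bounds on $d^2$ and $\psi$. By \eqref{eq:omegazV}, $\omega-\psi=V\,\Xi(V,y)$, where
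\[
\Xi(V,y)=-4+2V+6Vy-10V^2y+V^3y^2+\frac{2y(1-V)^2}{1+Vy}.
\]
In the present range,
\[
\Xi(V,2)=-\frac{2V(1-6V+18V^2-4V^3)}{1+2V}\in[-\tfrac25,0],\qquad 0<\partial_y\Xi<4.
\]
Hence $-1\le\Xi\le0$.

(c) This follows from \eqref{eq:psi} and \eqref{eq:omega}, since $0<v\ell\le2v\phi(v)<0.01$.

(d) In \eqref{eq:omegazV} the last term is positive, $\psi+2>0$, and $V<1$.

(e) It suffices to prove $V>\underline V:=(-3+12d-2d^2)/16$. Regard $V$ as a function of $d$, so that $\partial_dV=(1-V)(d^2-V)/(dV)$. The inequality holds for $d\le1/4$, where $\underline V<0$. At a point with $V=\underline V$ and $d>1/4$,
\[
256\,d\,V\,\partial_d(V-\underline V)=28\big(d^2-3d+\tfrac32\big)^2+24d-6>0.
\]
This is impossible at a first such point. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
The function $M(\zeta)=\int_0^\infty e^{\zeta x-x^2/2}dx$ is entire, with $\ell=1/M$ and $\mu_j=M^{(j)}/M$. For real $v$ and $|u|\le\sqrt2$,
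\[
\frac{|M(v+iu)|}{M(v)}\ge\E\cos\big(u(Y_v-d)\big)\ge1-V=\ell d>0.
\]
So $\ell$ is holomorphic in this strip, where $|\ell(v+iu)|\le1/d(v)$ grows at most linearly.

Let $\zeta=v+i\sqrt2$ and $T=M(v)/|M(\zeta)|$. The last display gives $T\le\pi/2$ for $v\le0$. We claim that $T\le3$ for all $v$. Let $Y,Y'$ be independent copies of $Y_v$. Given $Y+Y'=\sqrt2\,\sigma$, the variable $(Y-Y')/\sqrt2$ is a standard normal conditioned on $[-\sigma,\sigma]$. Therefore
\[
T^{-2}=\E\cos\big(\sqrt2(Y-Y')\big)\ge\inf_{\sigma>0}\E\big[\cos2Z\bigm||Z|\le\sigma\big].
\]
The conditional mean decreases on $(0,\pi/4]$, so we may take $\sigma\ge\pi/4$. The function $\E[\cos2Z;|Z|\le\sigma]$ decreases on $[\pi/4,3\pi/4]$. For $\sigma\ge3\pi/4$ it is at least $e^{-2}-\mathbb P(|Z|>3\pi/4)>0.116>1/9$. The claim follows.

We next bound $\psi(\zeta)$ and $\omega(\zeta)$. For $v\le0$, use the recursion $\mu_{j+1}=v\mu_j+j\mu_{j-1}$ to write
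\[
\psi=3\mu_1^2-2\mu_2,\qquad \omega-\psi=30\mu_1^4-48\mu_1^2\mu_2+9\mu_2^2+12\mu_1\mu_3-2\mu_4.
\]
We have $|\mu_j(\zeta)|\le T\,j!\,d(v)^j$ by \eqref{eq:moments}, and $d(v)^2\le2/\pi$. Thus $|\psi(\zeta)|\le13.7\,d^2$ and $|(\omega-\psi)(\zeta)|\le571\,d^2$. For $v\ge0$ we have $d^2\ge\max\{v^2,2/\pi\}$, so $|\ell(\zeta)|^2\le\pi/2$ and $|\zeta\ell(\zeta)|^2\le1+\pi$. Then \eqref{eq:psi} and \eqref{eq:omega} give
\[
1+|\psi(\zeta)|+|\omega(\zeta)|\le640+39|\zeta|^2+|\zeta|^4\le(v^2+28)^2.
\]
Altogether, for $f=c_0+c_1\psi+c_2\omega$,
\begin{equation}\label{eq:complex}
T^2|f(\zeta)|\le\begin{cases}1500\,d(v)^2+2.5|c_0|,&v\le0,\\ 9(v^2+28)^2,&v\ge0.\end{cases}
\end{equation}

Poisson summation and a shift of contour to $\operatorname{Im}\zeta=\pm\sqrt2$ give
\[
\Big|2\int fhG-\sum_jf_jp_j\Big|\le\frac{4e^\lambda}{e^{4\pi\sqrt2}-1}\int T^2|f(\zeta)|\,h(v)G(v)\,dv,
\]
since $|h(\zeta)|=T^2h(v)$ and $|G(\zeta)|=e^\lambda G(v)$. As $(\log hG)''\ge-(2+\lambda)$, the integral of $hG$ over $[v_j,v_{j+1}]$ is at most $\frac14e^{(2+\lambda)/32}(p_j+p_{j+1})$. The error is therefore at most
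\[
\delta\sum_jp_j\sup_{|v-v_j|\le1/2}T^2|f(\zeta)|,\qquad \delta:=\frac{2e^{\lambda+(2+\lambda)/32}}{e^{4\pi\sqrt2}-1}.
\]
We have $\delta<2\cdot10^{-7}$ for $\lambda\le3/2$, and $\delta<2\cdot10^{-6}$ for $\lambda\le15/4$. Now \eqref{eq:complex} gives the stated values of $e_j$. For the refinement at $j\le-5$, note that $(\log d)'=V/d<d<0.642$ on $v\le-1/2$. So $d(v_j+\frac12)^2\le1.91\,d(v_j)^2\le2.7V_j$ by Lemma~\ref{lem:point}(b).

Finally, $|\zeta-\frac32|\le u_j$ when $|v-v_j|\le\frac12$, and $W_j\ge1$. The function \eqref{eq:f} thus satisfies $|f(\zeta)|\le W_j\big(|\omega(\zeta)|+(\beta+\frac3{8W_j})|\psi(\zeta)|\big)$. For $\beta\le0.47$, which is the case used in Lemma~\ref{lem:key}, this is at most $W_j(|\omega(\zeta)|+|\psi(\zeta)|)$, and the same argument applies. For $\beta\le1$ the coefficient of $|\psi|$ is at most $\frac54$, because $W_j\ge\frac32$. This is absorbed in \eqref{eq:complex}: for $v\le0$ one has $\frac{\pi^2}4(571+\frac94\cdot13.7)<1500$, and for $v\ge0$ one has $\frac14|\psi(\zeta)|\le4+\frac14|\zeta|^2$. \qed

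\subsection{Proof of Lemma~\ref{lem:elem}}\label{app:elem}
Lemma~\ref{lem:A} and $\eps=\lambda/(1+\lambda)$ give
\[
\frac a\lambda\le\frac{2.584}{1/\lambda+2-0.292\lambda}.
\]
The right side increases with $\lambda$. It is below $7/8$ at $\lambda=5/6$ and below $1.16$ at $\lambda=3/2$. Hence $a\le1.16\lambda\le1.74$, and $\beta\le(a+2)/8<0.47$.

For $\lambda\le5/6$, we get $-\dot\beta\le(2+\frac78\lambda)(0.0963+0.1482\cdot\frac78\lambda)$. This convex function is below $0.193$ at $0$ and below $0.558$ at $5/6$. At these points the linear function $\frac38(0.81+0.87\lambda)$ exceeds $0.303$ and $0.575$.

For $5/6\le\lambda\le3/2$, we have $\eps\in[5/11,3/5]$ and $\lambda(1+\lambda)=\eps/(1-\eps)^2$. Lemma~\ref{lem:A} gives $-\dot\beta\le(0.1926+0.4002\,m)/(1-m)^2$, and therefore
\[
\frac{-\dot\beta}{\lambda(1+\lambda)}\le\Big(\frac{0.1926}\eps+0.5171\,\eps\Big)\Big(\frac{1-\eps}{1-1.292\,\eps^2}\Big)^2.
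\]
The first factor is convex and below $0.659$ at both endpoints. The fraction in the second factor is at most $3/4$, because the convex function $3.876\,\eps^2-4\eps+1$ is negative at both endpoints. The product is below $0.659\cdot\frac9{16}<\frac38$. \qed

\end{document}
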